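# Beyond the 1/k augmented Lagrangian term in stochastic ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic ADMM bounds of Azadi and Sra (2014) are optimal in the loss, but they contain an $O(1/k)$ term from the augmented Lagrangian. Those authors asked whether this term can be made $O(1/k^2)$. We show that it is governed by the whole spectrum of the constraint matrix $A$. With one stochastic gradient and one pair of ADMM subproblems per iteration, we reduce it to $O(\|A\|_*/k^2)$ for convex losses and to $O(\|A\|_*^2/k^4)$ for strongly convex losses, where $\|A\|_*$ is the nuclear norm. In the convex case the term also decays exponentially in $k/\operatorname{rank}A$. The smooth and stochastic terms keep their optimal, dimension-free form. Lower bounds show that the new terms are optimal for polynomially decaying spectra.

## 1. Introduction

We consider the problem

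$$\min\ f(x)+h(y)\quad\text{s.t.}\quad Ax+By=b,\quad x\in\mathcal X\subset\mathbb R^n,\ y\in\mathcal Y. \tag{1}$$

The loss $f$ is convex and is seen through stochastic subgradients. The function $h$ is closed and convex, the sets $\mathcal X,\mathcal Y$ are compact and convex, and $A\ne0$. Let $(x^*,y^*)$ be a solution, with value $P^*$. For a given $\rho>0$, accuracy is measured by

$$\operatorname{Err}(x,y):=f(x)+h(y)-P^*+\rho\|Ax+By-b\|.$$

Azadi and Sra (2014, Theorem 2 and Corollary 6) gave two stochastic ADMM (SADMM) algorithms. With the best penalty parameter, their expected errors after $k$ iterations are

$$O\Big(\frac{G^2}{\mu k}+\frac{\rho D_{\mathcal Y}}k\Big)\qquad\text{and}\qquad O\Big(\frac{LR^2}{k^2}+\frac{\sigma R}{\sqrt k}+\frac{\rho D_{\mathcal Y}}k\Big) \tag{2}$$

for $\mu$-strongly convex and for $L$-smooth $f$, respectively. Here $G^2$ and $\sigma^2$ bound the second moment and the variance of the stochastic gradients, $R$ bounds the distance to $x^*$, and $D_{\mathcal Y}=\sup_{y\in\mathcal Y}\|B(y-y^*)\|$. The last term of each bound is the augmented Lagrangian (AL) part. Improving it to $O(1/k^2)$ is the open problem that they single out.

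**Contributions.** Let $s_1\ge\dots\ge s_n$ be the singular values of $A$, and suppose that $s_i\le a\,i^{-\gamma}$ for all $i$, with $\gamma\ge0$. Every matrix satisfies this with $(a,\gamma)=(\|A\|,0)$, with $(\|A\|_F,\frac12)$, and with $(\|A\|_*,1)$.

- For smooth or nonsmooth convex $f$, we reduce the AL part to
$$O\Big(\min\Big\{\frac{\rho Ra}{k^{1+\gamma}},\ \frac{\rho D_{\mathcal Y}}{k}\exp\Big(-\frac{ck}{\operatorname{rank}A}\Big)\Big\}\Big),$$
and leave the other terms unchanged up to absolute constants (Theorem 4 and Corollary 5).
- For nonsmooth strongly convex $f$, we obtain the error $O\big(G^2/(\mu k)+\rho^2a^2/(\mu k^{2+2\gamma})\big)$ (Theorem 6).
- We prove a lower bound for each fixed matrix $A$ (Theorem 7). It shows that both exponents are optimal, and that no $O(1/k^2)$ bound can depend on $A$ through $\|A\|$ alone.

These results count stochastic gradients and ADMM subproblems. Our method evaluates $h$ once per iteration, and it replaces the multiplier update by two explicit convex programs built from past answers. These programs need no access to $f,h,\mathcal X$ or $\mathcal Y$, but they cost much more than a multiplier update. Our absolute constants are also large, so we make no claim about running time in practice.

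## 2. Background

The SADMM methods of Ouyang et al. (2013), Suzuki (2013), and Azadi and Sra (2014) linearize $f$ and alternate between subproblems of the form

$$\min_{x\in\mathcal X}\ \langle g,x\rangle+\tfrac\beta2\|Ax-q\|^2+\tfrac\ell2\|x-p\|^2,\qquad \min_{y\in\mathcal Y}\ h(y)+\tfrac\beta2\|By-q'\|^2. \tag{3}$$

We use the same subproblems.

Accelerated primal-dual and ADMM schemes have a coupling term of order $\|A\|/k$ (Chen et al., 2014; Ouyang et al., 2015; Zhao et al., 2019). Under strong convexity the term becomes $\|A\|^2/(\mu k^2)$ (Chambolle and Pock, 2011). Deng et al. (2026) obtain this order for SADMM with smooth $f$ and the constraint $x=y$. These orders are optimal when only the operator norm is fixed and the dimension grows with $k$ (Ouyang and Xu, 2021; see Woodworth and Srebro, 2016, for proximal oracles).

Cutting planes help when there are few constraints. For deterministic problems with $m$ constraints and condition number $\kappa$, Xu (2020) reaches accuracy $\eta$ with $O(m\sqrt\kappa\log^3(1/\eta))$ gradients. Fomin and Gasnikov (2026) study how to avoid accurate inner solves in such nested schemes. Dong et al. (2022) interleave cuts with interior-point steps. The preprint arXiv:2612.37288 uses a regularized log-determinant potential in a cutting-plane method for deterministic minimization. In our setting the gradients are noisy, and we want the cost of the constraints to be added to the cost of the loss rather than to multiply it.

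We borrow the following tools, and prove the versions that we need.

- Alternating minimization of a quadratic penalty at an interpolated point follows Tran-Dinh (2019).
- Sampling at the running solution, with the previous gradient as a prediction, follows Cutkosky (2019) and Joulani et al. (2020).
- Inscribed ellipsoids, and the geometric argument for the gain from a cut, come from Tarasov et al. (1988) and Khachiyan (1990).
- Section 3.2 combines restarts (Hazan and Kale, 2014) with majority selection (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016).

The main new step is to build cuts that are valid for every realization of the noise, and to bound their total cost through differences of consecutive gradients.

## 3. SADMM with cuts

We work under two assumptions.

1. *Loss.* We have $f=f_1+f_2$, where $f_1$ is convex on $\mathbb R^n$ with $L$-Lipschitz gradient and $f_2$ is convex on $\mathcal X$. Conditionally on the past, a sample $g$ at $x\in\mathcal X$ has mean $f'(x)\in\nabla f_1(x)+\partial f_2(x)$ and satisfies $\mathbb E\|g-\nabla f_1(x)\|^2\le\sigma^2$.
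2. *Starting point.* We know $x_0\in\mathcal X$, $R>0$ and $D\in(0,\infty]$ such that $\|x_0-x^*\|\le R$ and $\|A(x_0-x^*)\|\le D$.

The smooth setting of (2) is $f_2=0$. The nonsmooth setting is $f_1=0$, $L=0$, $\sigma=G$.

To recover the constants of (2), take any $(x^0,y^0)\in\mathcal X\times\mathcal Y$ and let $x_0$ minimize $\|x-x^0\|^2/R^2+\|Ax+By^0-b\|^2/D_{\mathcal Y}^2$ over $\mathcal X$. This is one subproblem of the form (3). Its objective is at most 2 at $x^*$, so strong convexity gives Assumption 2 with $\sqrt2R$ and $\sqrt2D_{\mathcal Y}$.

Our rates are expressed through

$$d_i:=\min\{Rs_i,D\},\qquad \varepsilon_t:=\max_{1\le j\le n}\big(\exp(-t)\,d_1\cdots d_j\big)^{1/j}\quad(t>0).$$

Up to a constant, $\varepsilon_t$ is an entropy number of $\operatorname{diag}(d_i)$ (Gordon et al., 1987). We only need the following elementary facts:

$$\sum_i\log_+\frac{d_i}{\varepsilon}\le t\ \text{ for }\varepsilon\ge\varepsilon_t,\qquad \varepsilon_t\le d_1\exp\Big(-\frac t{\operatorname{rank}A}\Big),\qquad \varepsilon_t\le Ra\Big(\frac\gamma t\Big)^\gamma. \tag{4}$$

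The first two follow directly from the definition. For the third, use $j!\ge(j/\mathrm e)^j$ and maximize $\exp(-t/j)(\mathrm e/j)^\gamma$ over $j>0$. We read $0^0$ as 1.

Throughout, $C$ denotes absolute constants, and $C_\gamma$ denotes constants that depend only on $\gamma$.

### 3.1. SADMM for smooth and nonsmooth convex f

Fix a number of iterations $k\ge1$. Let $c$ and $C_1$ be absolute constants, chosen in the proof of Theorem 4. Put $t=ck$, take any $\varepsilon\ge\varepsilon_t$, and set

$$\ell=C_1L+\frac{\sigma k^{3/2}}R+\frac{\rho\varepsilon k}{R^2},\qquad \beta=\frac{\ell R^2}{\varepsilon^2},\qquad u=\frac t{\ell R^2},\qquad W_0=\frac u{1+d_1^2/\varepsilon^2},$$

$$M=\ell I+\beta A^TA,\qquad Q=6000\,u\ell\,\big(I+R^2D^{-2}A^TA\big),\qquad \hat Q=\operatorname{diag}(Q,0)\in\mathbb R^{(n+1)\times(n+1)}.$$

Define the penalized functions

$$v(x,y)=h(y)+\tfrac\beta2\|Ax+By-b\|^2,\qquad P(x,y)=f(x)+v(x,y).$$

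We write $\hat g=(g,1)$ and $\|x\|_M^2=x^TMx$.

The method maintains a polyhedron $K\subset\mathbb R^{n+1}$ that contains all points $(x,v(x,y))$. A pair $\omega=(w,\Sigma)$, with $w=(z,\tau)\in\mathbb R^n\times\mathbb R$ and $\Sigma\succ0$, denotes the ellipsoid $\{w+\Sigma^{1/2}\xi:\|\xi\|\le1\}$. Let $\Omega(K)$ be the set of ellipsoids that lie in $K$ and satisfy $\|z-x_0\|\le R$. We regularize ellipsoids by

$$F_0(\omega)=\tfrac12\|z-x_0\|_Q^2+\tfrac12\big(\operatorname{tr}(\hat Q\Sigma)-n\big)-\tfrac12\log\big(W_0^2\det Q\,\det\Sigma\big).$$

Both $F_0$ and $\Omega(K)$ are convex in the variables $(w,\Sigma^{1/2})$.

**Algorithm 1.** Draw $g_0$ at $x_0$ and set $K_0=\mathbb R^{n+1}$. For $j=0,\dots,k-1$, put $\bar\alpha_j=\min\{W_j,\sqrt{uW_j}\}$ and do the following.

1. If $j=0$, set $\alpha_0=W_0$, $\theta_0=1$, $z_0=x_0$. Otherwise compute $\Phi_j=\min_{\Omega(K_j)}F_j$, and let $\omega_j$, with center $w_j=(z_j,\tau_j)$, solve
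$$\min_{\omega\in\Omega(K_j)}\ F_j(\omega)+\bar\alpha_j\langle\hat g_j,w\rangle\quad\text{s.t.}\quad F_j(\omega)\le\Phi_j+\tfrac1{15}. \tag{5}$$
With $\lambda_j\ge0$ a Lagrange multiplier of the last constraint, set $\alpha_j=\bar\alpha_j/(1+\lambda_j)$ and $\theta_j=\alpha_j/(W_j+\alpha_j)$.

2. Set $p_j=(1-\theta_j)x_j+\theta_jz_j$ and solve the two ADMM subproblems
$$y^+\in\arg\min_{y\in\mathcal Y}v(p_j,y),\qquad x^+=\arg\min_{x\in\mathcal X}\ \langle g_j,x\rangle+v(x,y^+)+\tfrac\ell2\|x-p_j\|^2 .$$

3. Define $\hat w_j$ by $(x^+,v(x^+,y^+))=(1-\theta_j)\bar w_j+\theta_j\hat w_j$. Here $\bar w_j=(x_j,v(x_j,y_j))$, and this term is absent for $j=0$. Set
$$e_j=p_j-x^+,\qquad m_j=\frac{\|e_j\|_M^2}{4\theta_j},\qquad r_j=\frac1{30\bar\alpha_j},$$
$$H_j=\big\{w=(z,\tau):\ \langle\hat g_j,w-\hat w_j\rangle-\langle Me_j,z-z_j\rangle\ge m_j-r_j\big\}.$$

4. Call step $j\ge1$ *accepted* if $w_j\in H_j$, and a *cut* otherwise. Step 0 is both. If the step is accepted, set $(x_{j+1},y_{j+1})=(x^+,y^+)$ and $W_{j+1}=\alpha_j/\theta_j$. If it is a cut, set $K_{j+1}=K_j\cap H_j$.

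5. Draw a fresh $g_{j+1}$ at $x_{j+1}$. If the step is accepted, set $F_{j+1}(\omega)=F_j(\omega)+\alpha_j\langle\hat g_{j+1},w-\hat w_j\rangle$.

Any of $x,y,W,K,F$ that is not updated keeps its value. The output is $(x_k,y_k)$.

The last sample $g_k$ and the value $\Phi_k=\min_{\Omega(K_k)}F_k$ are needed only in the analysis. Let $\mathcal A$ be the set of accepted steps, and put

$$\Delta_j=g_{j+1}-g_j,\qquad V=\frac1\ell\sum_{j=0}^{k-1}W_j\|\Delta_j\|^2,\qquad \Psi=t+\sqrt{W_k/u}.$$

The analysis rests on three lemmas, which hold for every realization of the samples. Their constants do not depend on $c$ or $C_1$. All proofs are in the supplement below. The first lemma says that noise never invalidates a cut.

**Lemma 1.** *For all $x\in\mathcal X$, $y\in\mathcal Y\cap\operatorname{dom}h$ and all $j$, the point $(x,v(x,y))$ satisfies the inequality defining $H_j$ with slack at least $m_j+r_j$.*

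The second lemma reflects the fact that each step either raises the potential $\Phi_j$ or takes the full weight $\bar\alpha_j$.

**Lemma 2.** *Algorithm 1 is well defined, and*
$$\Phi_k\ge\frac k{30}+\frac\ell8\sum_{j\in\mathcal A}W_{j+1}\|e_j\|^2-C(\Psi+V).$$

Call $(x,y)\in\mathcal X\times\mathcal Y$ *admissible* if $h(y)<\infty$, $\|x-x_0\|\le R$ and $\|A(x-x_0)\|\le D$. The third lemma shows that the cuts cost an admissible point less than they add to the potential.

**Lemma 3.** *For every admissible $(x,y)$ there is $\omega^*\in\Omega(K_k)$, with center $(x,v(x,y))$, such that*
$$F_0(\omega^*)\le\frac k{50}+C(\Psi+V).$$

The gap between $1/30$ and $1/50$ gives our main theorem.

**Theorem 4.** *Let Assumption 1 hold, and put*
$$\mathcal B=\frac{LR^2}{k^2}+\frac{\sigma R}{\sqrt k}+\frac{\rho\varepsilon}k .$$
*For every fixed admissible $(x,y)$, Algorithm 1 satisfies $\mathbb E\,[P(x_k,y_k)-P(x,y)]_+\le C\mathcal B$. If Assumption 2 also holds and $\varepsilon=\varepsilon_{ck}$, then*
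$$\mathbb E\operatorname{Err}(x_k,y_k)\le C\Big(\frac{LR^2}{k^2}+\frac{\sigma R}{\sqrt k}+\frac{\rho\,\varepsilon_{ck}}k\Big).$$

Substituting (4) makes the AL part explicit.

**Corollary 5.** *The last term above is at most*
$$\min\Big\{\frac{\rho\,d_1}k\exp\Big(-\frac{ck}{\operatorname{rank}A}\Big),\ \ \frac{C\rho R\|A\|_*}{k^2},\ \ \frac{C_\gamma\,\rho Ra}{k^{1+\gamma}}\Big\}.$$
*In particular, expected error $\eta$ is reached within*
$$O\Big(\sqrt{\frac{LR^2}\eta}+\frac{\sigma^2R^2}{\eta^2}+\operatorname{rank}(A)\,\log\Big(2+\frac{\rho d_1}\eta\Big)\Big)$$
*iterations.*

Since $d_1\le D$, the bound is never worse than the smooth bound in (2), up to an absolute constant.

### 3.2. SADMM for strongly convex f

Now let $f$ be $\mu$-strongly convex on $\mathcal X$, with $\mathbb E\|g\|^2\le G^2$. Strong monotonicity of $f'$ gives $\operatorname{diam}\mathcal X\le2G/\mu$. In place of the bounded dual variables assumed by Azadi and Sra, we assume that

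$$\operatorname{Err}\ge0\ \text{ on }\mathcal X\times\mathcal Y. \tag{6}$$

This holds whenever (1) has a Lagrange multiplier of norm at most $\rho$.

We restart Algorithm 1 with shrinking radii. Theorem 4 does not compare the output with $x^*$ when a radius is too small, so we repeat the early, cheap stages to make this unlikely. The absolute constant $c'$ is chosen in the proof.

**Algorithm 2.** The input is a target $\eta>0$ and any $x^0\in\mathcal X$. Let $J$ be the least positive integer with $2^{J-1}\eta\ge4c'G^2/\mu$. Put $\eta_l=2^{J-l}\eta$ and $R_l^2=\eta_l/(c'\mu)$. For $l=1,\dots,J$, do the following.

1. Take $x_0=x^{l-1}$, $R=R_l$, $D=\infty$, $L=0$, $\sigma=G$. Let $k_l$ be the least positive integer with $GR_l/\sqrt{k_l}\le\eta_l$ and $\rho\varepsilon_{ck_l}/k_l\le\eta_l$.
2. Make $2(J-l)+3$ independent runs of Algorithm 1, each with $k_l$ iterations and $\varepsilon=\eta_lk_l/\rho$.
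3. Let $(x^l,y^l)$ be an output whose $x$-part is within $\frac23R_{l+1}$ of more than half of the $x$-parts. If there is no such output, take the first one.

The output is $(x^J,y^J)$.

**Theorem 6.** *In this setting, let $s_i\le a\,i^{-\gamma}$ for all $i$. For every $k\ge4$ there is a choice of $\eta$ for which Algorithm 2 always uses at most $k$ samples and $k$ pairs of subproblems, and*
$$\mathbb E\operatorname{Err}(x^J,y^J)\le C_\gamma\Big(\frac{G^2}{\mu k}+\frac{\rho^2a^2}{\mu k^{2+2\gamma}}\Big).$$
*In particular, the AL part is $O\big(\rho^2\|A\|_*^2/(\mu k^4)\big)$ for every $A$.*

The case $\gamma=0$ has the known order $\|A\|^2/(\mu k^2)$.

## 4. Lower bounds

Consider a deterministic method that knows $A,B,b,f,h$ and learns about $\mathcal X,\mathcal Y$ by solving subproblems (3), with any data and any $\beta>0$, $\ell\ge0$. It may do unlimited further computation, and it returns a point of $\mathcal X\times\mathcal Y$. With exact gradients, both of our algorithms are of this kind.

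**Theorem 7.** *Fix $A$ with $n\ge8k+6$ and $s:=s_{4k+3}>0$, and let $N=2k+2$. Let $r>0$ and $\mu\ge0$ satisfy $\mu rN\le\rho s$. For every such method that solves at most $2k$ subproblems, there is an instance of (1) with the following properties:*

- *$f=\frac\mu2\|\cdot\|^2$, $h=0$, $B=-I$ and $b=0$;*
- *$0\in\mathcal X\subset\{\|x\|\le r\}$, $\|Ax^*\|=sr$, and (6) holds;*
- *the output satisfies $\operatorname{Err}\ge\rho sr/(2N)$.*

Taking $\mu=0$ and $r=\min\{R,D/s\}$ gives the lower bound $\rho\,d_{4k+3}/(4k+4)$. Taking $\mu>0$ and $r=\rho s/(\mu N)$ gives $\rho^2s^2/(2\mu N^2)$, on an instance whose gradients have norm at most $\rho s/N$.

For $s_i=a\,i^{-\gamma}$, these bounds match the AL parts of Corollary 5 (with $D=\infty$) and of Theorem 6 (with $G\ge\rho s/N$), up to factors $C_\gamma$. For $A=I$, the first bound has order $1/k$ until $k$ is proportional to $n$. Hence an $O(1/k^2)$ bound must depend on more than the operator norm. The remaining terms of our bounds are the classical optimal ones (Nemirovski and Yudin, 1983).

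## 5. Conclusions and future work

The AL part of SADMM can be made $O(1/k^2)$ with a constant proportional to the nuclear norm of $A$. It cannot be made $O(1/k^2)$ with a constant that depends only on the operator norm. The improvement tolerates single-sample gradient noise, and under strong convexity its exponent doubles.

Two questions remain open here.

- Can the programs in step 1 of Algorithm 1 be replaced by cheap low-rank updates?
- Does Theorem 6 hold with the entropy number of $A$ in place of the polynomial envelope $a\,k^{-\gamma}$?

## Supplement: proofs

We first record some consequences of the parameter choices. The matrices $M$ and $Q$ commute, and $6000\,u\,Q^{-1}M$ has eigenvalues

$$\kappa_i=\frac{1+R^2s_i^2/\varepsilon^2}{1+R^2s_i^2/D^2}\le1+\frac{d_i^2}{\varepsilon^2}. \tag{7}$$

Hence $Q\succeq6000W_0M$. Also $Q\succeq u\ell I$ and $M\succeq\ell I$. The sequences $W_j$ and $\bar\alpha_j$ are nondecreasing, and

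$$W_1=\bar\alpha_0=W_0,\qquad W_{j+1}\le2W_j,\qquad \bar\alpha_j^2\le uW_j,\qquad \theta_j\bar\alpha_j\le u.$$

By (4), $u/W_0\le1+\exp(2t)$. So either $t\ge1$ or $W_k\ge u/9$. It follows that

$$1\le3\Psi,\qquad \log(u/W_0)\le C\Psi,\qquad \log(\bar\alpha_{k-1}/W_0)\le C\Psi. \tag{8}$$

Finally, the first $n$ coordinates of $\hat w_j$ are $z_j-e_j/\theta_j$.

### A. Proof of Lemma 1

Drop the index $j$, and let $q=Ap+By^+-b$. Optimality of $y^+$ gives $h(y)\ge h(y^+)-\beta\langle q,B(y-y^+)\rangle$. Linearizing the squared norm at $q$, we obtain

$$v(x,y)\ge h(y^+)+\tfrac\beta2\|q\|^2+\beta\langle q,A(x-p)\rangle=v(x,y^+)-\tfrac\beta2\|A(x-p)\|^2.$$

The objective defining $x^+$ is quadratic with Hessian $M$. Therefore

$$\langle g,x\rangle+v(x,y)+\tfrac12\|x-p\|_M^2\ge\langle g,x^+\rangle+v(x^+,y^+)+\tfrac12\|x-x^+\|_M^2.$$

With $w=(x,v(x,y))$ and $w^+=(x^+,v(x^+,y^+))$, this reads

$$\langle\hat g,w-w^+\rangle\ge\langle Me,x-p\rangle+\tfrac12\|e\|_M^2.$$

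Add $\theta$ times this inequality to $1-\theta$ times the same inequality for $\bar w_j$, and divide by $\theta$. The result is $\langle\hat g,w-\hat w_j\rangle-\langle Me,x-z_j\rangle\ge2m_j$, as claimed. ∎

### B. Proof of Lemma 2

Let $\nu_j=(g_j-Me_j,1)$ be the inner normal of $H_j$.

**Step 0.** Let $\omega\in\Omega(H_0)$, and let $\varsigma$ be the slack of its center in $H_0$. Then $\varsigma\ge(\nu_0^T\Sigma\nu_0)^{1/2}$. Let $\Sigma_x$ be the leading $n\times n$ block of $\Sigma$. The map $w\mapsto(z,\langle\nu_0,w\rangle)$ has determinant one, so Fischer's inequality gives $\det\Sigma\le\varsigma^2\det\Sigma_x$. Consequently,

$$\begin{aligned}F_1(\omega)\ge{}&\tfrac12\big[\operatorname{tr}(Q\Sigma_x)-n-\log\det(Q\Sigma_x)\big]+\big[W_0\varsigma-\log(W_0\varsigma)\big]-\tfrac1{30}\\&+\tfrac12\|z-x_0\|_Q^2+W_0\big(\tfrac14\|e_0\|_M^2+\langle Me_0,z-x_0\rangle+\langle\Delta_0,z-x_0+e_0\rangle\big).\end{aligned} \tag{9}$$

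The two square brackets are at least 0 and 1, respectively. For the second line we use $\frac12Q\succeq5W_0M$ and

$$\begin{aligned}\langle Me_0,z-x_0\rangle&\ge-\tfrac1{16}\|e_0\|_M^2-4\|z-x_0\|_M^2,\\ \langle\Delta_0,z-x_0+e_0\rangle&\ge-\|z-x_0\|_M^2-\tfrac1{16}\|e_0\|_M^2-\tfrac5\ell\|\Delta_0\|^2.\end{aligned}$$

This gives

$$\Phi_1\ge\tfrac1{30}+\tfrac\ell8W_1\|e_0\|^2-\tfrac5\ell W_0\|\Delta_0\|^2. \tag{10}$$

**The programs have solutions.** Lemma 1, applied at $x=x_0$, shows that $\Omega(K_j)$ is nonempty. On a sublevel set of $F_1$ in $\Omega(H_0)$, inequality (9) bounds $\Sigma_x$ and $\varsigma$, and hence $w$ and $\Sigma$. Then $\det\Sigma$ is bounded away from zero, so the sublevel set is compact.

The difference $F_j-F_1$ is affine in $w$ with a nonnegative coefficient of $\tau$, so it is bounded below on $\Omega(H_0)$. Thus all minima in step 1 are attained. A minimizer of $F_j$ is a Slater point for (5), so $\lambda_j$ exists. It follows that $\omega_j$ minimizes $F_j+\alpha_j\langle\hat g_j,w\rangle$ over $\Omega(K_j)$, and that $F_j(\omega_j)=\Phi_j+\frac1{15}$ whenever $\alpha_j<\bar\alpha_j$.

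**A cut, $j\ge1$.** Take any $\omega'\in\Omega(K_j\cap H_j)$. By simultaneous diagonalization we can write

$$\omega_j=(w^\circ-\xi,\ TT^T),\qquad \omega'=(w^\circ+\xi,\ T\Gamma^2T^T),$$

with $\Gamma$ positive and diagonal. Define

$$\Sigma_1=\tfrac14T(I+\Gamma)^2T^T,\qquad \Sigma_2=T\Gamma T^T+\xi\xi^T.$$

For a vector $\nu$, let $\psi$ be the maximum of $\langle\nu,\cdot-w^\circ\rangle$ over $\omega_j\cup\omega'$. Then

$$\psi+\langle\nu,\xi\rangle\ge\|T^T\nu\|,\qquad \psi-\langle\nu,\xi\rangle\ge\|\Gamma T^T\nu\|.$$

Adding these inequalities gives $\psi\ge(\nu^T\Sigma_1\nu)^{1/2}$. Multiplying them gives $\psi\ge(\nu^T\Sigma_2\nu)^{1/2}$. So both ellipsoids $(w^\circ,\Sigma_i)$ lie in the convex hull of $\omega_j\cup\omega'$, and they belong to $\Omega(K_j)$.

Moreover, $\Sigma_i\preceq\frac12T(I+\Gamma^2)T^T+\xi\xi^T$. The extra trace $\xi^T\hat Q\xi$ is exactly offset by the quadratic term of $F_j$ at the midpoint. Therefore

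$$F_j(\omega_j)+F_j(\omega')\ge2\Phi_j+\log\frac{\det\Sigma_i}{\det(T\Gamma T^T)},\qquad i=1,2.$$

If some diagonal entry of $\Gamma$ is at most $\frac12$, the ratio for $i=1$ is $\prod_l(1+\Gamma_{ll})^2/(4\Gamma_{ll})\ge\frac98$.

Otherwise $\Gamma^2\succeq\frac12\Gamma$. Since $w_j\notin H_j$ and $\omega'\subset H_j$, we have $2\langle\nu_j,\xi\rangle\ge\|\Gamma T^T\nu_j\|$. The ratio for $i=2$ is then

$$1+\xi^T(T\Gamma T^T)^{-1}\xi\ \ge\ 1+\frac{\langle\nu_j,\xi\rangle^2}{\nu_j^TT\Gamma T^T\nu_j}\ \ge\ \frac98 .$$

In both cases,

$$\Phi_{j+1}\ge\Phi_j+\log\tfrac98-\tfrac1{15}\ge\Phi_j+\tfrac1{30}. \tag{11}$$

**An accepted step, $j\ge1$.** The function $F_j-\frac12\|z\|_Q^2$ is convex. By the minimizing property of $\omega_j$, every $\omega\in\Omega(K_j)$ satisfies

$$F_{j+1}(\omega)\ge F_j(\omega_j)+\alpha_j\langle\hat g_j,w_j-\hat w_j\rangle+\tfrac12\|z-z_j\|_Q^2+\alpha_j\langle\Delta_j,z-z_j\rangle+W_{j+1}\langle\Delta_j,e_j\rangle.$$

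We bound the terms after the first as follows.

- Since $w_j\in H_j$, the second term is at least $\frac\ell4W_{j+1}\|e_j\|^2-\frac1{30}$.
- The third and fourth terms together are at least $-\alpha_j^2\|\Delta_j\|^2/(2u\ell)\ge-W_j\|\Delta_j\|^2/(2\ell)$.
- The last term is at least $-\frac\ell8W_{j+1}\|e_j\|^2-\frac4\ell W_j\|\Delta_j\|^2$.

Hence

$$\Phi_{j+1}\ge\Phi_j+\tfrac1{30}-\tfrac1{15}\mathbf 1\{\alpha_j=\bar\alpha_j\}+\tfrac\ell8W_{j+1}\|e_j\|^2-\tfrac5\ell W_j\|\Delta_j\|^2. \tag{12}$$

An accepted step with $\alpha_j=\bar\alpha_j$ doubles $W_j$ if $W_j<u$. Otherwise it increases $\sqrt{W_j/u}$ by at least $0.4$. By (8), there are at most $C\Psi$ such steps. Summing (10), (11) and (12) proves the lemma. ∎

### C. Proof of Lemma 3

Put

$$\Lambda=\hat Q+\sum_{j\text{ a cut}}\frac{\nu_j\nu_j^T}{(m_j+r_j)^2},\qquad \omega^*=\big((x,v(x,y)),\ \Lambda^{-1}\big).$$

Step 0 is a cut, so $\Lambda\succ0$. Each cut satisfies $\nu_j^T\Lambda^{-1}\nu_j\le(m_j+r_j)^2$, so Lemma 1 gives $\omega^*\in\Omega(K_k)$. Also $\operatorname{tr}(\hat Q\Lambda^{-1})\le n$, and admissibility gives $\frac12\|x-x_0\|_Q^2\le6000t$. It remains to prove

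$$\log\frac{\det\Lambda}{W_0^2\det Q}\le\frac k{25}+C(\Psi+V). \tag{13}$$

We use the following fact twice. If $\Theta\succeq\hat Q$ is positive definite and $Y\succeq0$ is $n\times n$, then

$$\det\big(\Theta+\operatorname{diag}(Y,0)\big)\le\det\Theta\cdot\det(I+Q^{-1}Y). \tag{14}$$

Indeed, the Schur complement of the last diagonal entry of $\Theta$ dominates $Q$, so the leading block of $\Theta^{-1}$ is at most $Q^{-1}$.

**The contribution of the constraints.** We have $(m_j+r_j)^2\ge r_j^2$ and $(m_j+r_j)^2\ge4m_jr_j\ge\|e_j\|_M^2/(30u)$. Splitting $\nu_j=\hat g_j-(Me_j,0)$ gives

$$\Lambda\preceq\Lambda'+\operatorname{diag}\big(60u\,M^{1/2}\Xi M^{1/2},0\big),\qquad \Lambda':=\hat Q+1800\sum_{j<k}\bar\alpha_j^2\,\hat g_j\hat g_j^T.$$

Here $\Xi$ is a sum of at most $k$ rank-one orthogonal projectors, so $\operatorname{tr}\Xi\le k$. Apply (14), and then Hadamard's inequality in a common eigenbasis of $M$ and $Q$. With (7) and (4), this yields

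$$\log\frac{\det\Lambda}{\det\Lambda'}\le\sum_i\log\Big(1+\frac{\kappa_i\Xi_{ii}}{100}\Big)\le\sum_i\Big(2\log_+\frac{d_i}\varepsilon+\frac{\Xi_{ii}}{50}\Big)\le2t+\frac k{50}. \tag{15}$$

**The contribution of the gradients.** For $j\le j'\le\min\{j+50,k-1\}$, the Cauchy–Schwarz inequality gives

$$\bar\alpha_j^2\,\|g_{j'}-g_j\|_{Q^{-1}}^2\le\frac{50}\ell\sum_{i=j}^{j'-1}W_i\|\Delta_i\|^2. \tag{16}$$

Mark the index $k-1$ and all multiples of 50 in $\{0,\dots,k-1\}$. For each $j$, let $j'$ be the first marked index with $j'\ge j$, and write $\hat g_j=\hat g_{j'}+(g_j-g_{j'},0)$. With $c_2=180000$, we obtain

$$\Lambda'\preceq\Lambda''+\operatorname{diag}(Y,0),\qquad \Lambda'':=\hat Q+c_2\sum_{j\text{ marked}}\bar\alpha_j^2\,\hat g_j\hat g_j^T,$$

where $Y=3600\sum_j\bar\alpha_j^2(g_j-g_{j'})(g_j-g_{j'})^T$. By (16), $\operatorname{tr}(Q^{-1}Y)\le CV$. So (14) gives $\log\det\Lambda'\le\log\det\Lambda''+CV$.

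Now build $\Lambda''$ one marked index at a time. After index 0, the determinant is $c_2W_0^2\det Q$. Let $j<j'$ be consecutive marked indices, and let $\Theta$ be the partial sum through $j$. Since $\Theta\succeq\hat Q+c_2\bar\alpha_j^2\hat g_j\hat g_j^T$, the Cauchy–Schwarz inequality gives

$$\hat g_{j'}^T\Theta^{-1}\hat g_{j'}\le\frac1{c_2\bar\alpha_j^2}+\|g_{j'}-g_j\|_{Q^{-1}}^2.$$

Adding index $j'$ therefore multiplies the determinant by at most

$$2\,(\bar\alpha_{j'}/\bar\alpha_j)^2\exp\big(c_2\bar\alpha_j^2\|g_{j'}-g_j\|_{Q^{-1}}^2\big).$$

There are at most $k/50+1$ such factors, and the ratios telescope. By (16) and (8),

$$\log\frac{\det\Lambda''}{W_0^2\det Q}\le\frac k{50}+C(\Psi+V).$$

Together with (15), this proves (13). ∎

### D. Proof of Theorem 4

Let $w^*=(x,v(x,y))$. Combining $\Phi_k\le F_k(\omega^*)$ with Lemmas 2 and 3 gives

$$\sum_{j\in\mathcal A}\alpha_j\langle\hat g_{j+1},\hat w_j-w^*\rangle+\frac\ell8\sum_{j\in\mathcal A}W_{j+1}\|e_j\|^2+\frac k{75}\le C_0(\Psi+V). \tag{17}$$

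The absolute constant $C_0\ge1$ does not depend on $c$ or $C_1$. We choose $c=1/(150C_0)$ and $C_1=48C_0$.

Write $E_j=P(x_j,y_j)-P(x,y)$, $\delta_j=g_j-f'(x_j)$ and $\zeta_j=g_j-\nabla f_1(x_j)$. Both $\delta_j$ and $\zeta_j$ have conditional second moment at most $\sigma^2$. Let

$$\mathcal D_j=f_1(x_j)-f_1(x_{j+1})-\langle\nabla f_1(x_{j+1}),x_j-x_{j+1}\rangle,$$

which vanishes on steps that are not accepted.

For an accepted step $j\ge1$ we have $\alpha_j(\hat w_j-w^*)=W_j(\bar w_{j+1}-\bar w_j)+\alpha_j(\bar w_{j+1}-w^*)$. Convexity then gives

$$\alpha_j\big\langle(f'(x_{j+1}),1),\ \hat w_j-w^*\big\rangle\ge W_{j+1}E_{j+1}-W_jE_j+W_j\mathcal D_j.$$

For $j=0$, the left side is at least $W_1E_1$. Define

$$S_i=\sum_{j\in\mathcal A,\ j<i}\alpha_j\langle\delta_{j+1},x-z_j\rangle.$$

The first sum in (17) is then at least

$$W_kE_k+\sum_{j=1}^{k-1}W_j\mathcal D_j-S_k-\sum_{j\in\mathcal A}W_{j+1}\langle\delta_{j+1},e_j\rangle.$$

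We bound $\langle\delta_{j+1},e_j\rangle\le\frac\ell{16}\|e_j\|^2+\frac4\ell\|\delta_{j+1}\|^2$.

Next we bound $V$. Smoothness and convexity of $f_1$ give $\|\nabla f_1(x_{j+1})-\nabla f_1(x_j)\|^2\le2L\mathcal D_j$. For $j=0$ we use the bound $L^2\|e_0\|^2$ instead. Since $\ell\ge48C_0L$,

$$C_0V\le\frac\ell{16}W_1\|e_0\|^2+\sum_{j=1}^{k-1}W_j\mathcal D_j+\frac{6C_0W_k}\ell\sum_{j=0}^k\|\zeta_j\|^2.$$

Insert these estimates in (17) and use $C_0t=k/150$. With $\chi=\sum_{j=0}^k(\|\zeta_j\|^2+\|\delta_j\|^2)$, we get

$$W_kE_k\le\Big(C_0\sqrt{W_k/u}-\frac k{300}\Big)+\Big(S_k-\frac k{300}\Big)+\frac{CW_k\chi}\ell.$$

Every real number $q$ satisfies $q-k/300\le75q^2/k$. Hence

$$[E_k]_+\le\frac{75C_0^2}{uk}+\frac{75S_k^2}{kW_k}+\frac{C\chi}\ell. \tag{18}$$

The acceptance of step $j$, and the values $\alpha_j$, $z_j$ and $W_{j+1}$, are all determined before $g_{j+1}$ is drawn. Also $\|x-z_j\|\le2R$ and $\alpha_j^2\le uW_{j+1}$. Therefore

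$$\mathbb E\,\frac{S_{j+1}^2}{W_{j+1}}\le\mathbb E\,\frac{S_j^2}{W_j}+4u\sigma^2R^2.$$

Taking expectations in (18) and substituting $u$ and $\ell$, we obtain

$$\mathbb E[E_k]_+\le C\Big(\frac1{uk}+u\sigma^2R^2+\frac{k\sigma^2}\ell\Big)\le C\Big(\frac{\ell R^2}{k^2}+\frac{k\sigma^2}\ell\Big)\le C\mathcal B.$$

Under Assumption 2, the pair $(x^*,y^*)$ is admissible and $P(x^*,y^*)=P^*$. Finally, $\operatorname{Err}\le P-P^*+\rho^2/(2\beta)$ and $\rho^2/\beta\le\rho\varepsilon/k$. This gives the second claim. ∎

### E. Proof of Theorem 6

By (6), the pair $(x^*,y^*)$ minimizes $\operatorname{Err}$. Strong convexity then gives $\operatorname{Err}(x,y)\ge\frac\mu2\|x-x^*\|^2$.

In stage $l$ we have $\eta_l\le\mathcal B\le2\eta_l$. The penalty parameter is $\beta_l=\rho^2\mathcal B/\eta_l^2$, which lies in $[\rho^2/\eta_l,\,2\rho^2/\eta_l]$. In particular, $\beta_l\le\beta_{l+1}\le4\beta_l$. Let $U_l=P-P^*+\rho^2/\beta_l$, where $P$ uses the parameter $\beta_l$. Young's inequality gives

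$$U_l\ge\operatorname{Err}+\tfrac{\beta_l}4\|Ax+By-b\|^2,\qquad\text{and hence}\qquad U_{l+1}\le7U_l.$$

Call stage $l$ *good* if $\|x^{l-1}-x^*\|\le R_l$. Stage 1 is good because $R_1\ge2G/\mu$.

Condition on the stages before $l$. Apply Theorem 4 with the comparison point $(x^*,y^*)$ if stage $l$ is good, and with $(x^{l-1},y^{l-1})$ otherwise. The output of run $i$ then satisfies

$$U_l\le Z_i\quad\text{in a good stage},\qquad U_l\le7U_{l-1}(x^{l-1},y^{l-1})+Z_i\quad\text{otherwise}.$$

Here the $Z_i\ge0$ are conditionally independent, with means at most $C_2\eta_l$ for an absolute constant $C_2$. We choose $c'=1/(4608C_2)$.

**Failure of a good stage.** Put $q=J-l+1$, so that stage $l$ has $2q+1$ runs. Call a run *bad* if $Z_i>\mu R_l^2/36$. By Markov's inequality, this has probability at most $1/128$.

In a good stage, a run that is not bad ends within $R_{l+1}/3$ of $x^*$. Suppose that at most $q$ runs are bad. Then an output as in step 3 exists. Any such output is within $\frac23R_{l+1}$ of a run that is not bad, so stage $l+1$ is good.

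Thus, for any fixed $i$, a good stage can be followed by a stage that is not good only if at least $q$ of the other $2q$ runs are bad. This event is independent of $Z_i$, and its probability is at most $\binom{2q}q128^{-q}\le32^{-q}$.

**The expected error.** Let $\pi_l$ be the probability that stage $l+1$ is not good, and let $\varphi_l$ be the expectation of $U_l(x^l,y^l)$ times the indicator of that event. Set $\pi_0=\varphi_0=0$. We bound the selected $Z_i$ by the sum of all of them. This gives

$$\pi_l\le\pi_{l-1}+32^{-q},\qquad \varphi_l\le7\varphi_{l-1}+(2q+1)\,C_2\eta_l\,(\pi_{l-1}+32^{-q}).$$

The first recursion yields $\pi_{l-1}+32^{-q}\le2\cdot32^{-q}$. Since $\eta_l=2^{q-1}\eta$,

$$\mathbb E\operatorname{Err}(x^J,y^J)\le7\varphi_{J-1}+3C_2\eta\le C\eta\sum_{q\ge0}(2q+1)\Big(\frac{14}{32}\Big)^q\le C\eta.$$

**The number of iterations.** Let

$$\mathcal K(\eta)=\frac{G^2}{\mu\eta}+\Big(\frac{\rho^2a^2}{\mu\eta}\Big)^{1/(2+2\gamma)}.$$

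By (4), $k_l\le1+C_\gamma\mathcal K(\eta_l)$. If $J>1$, then $\eta_l\le8c'G^2/\mu$ for all $l$, so the term 1 can be absorbed. Also $\mathcal K(\eta_l)\le2^{-(q-1)/(2+2\gamma)}\mathcal K(\eta)$. The total number of iterations is therefore at most $3+C_\gamma\mathcal K(\eta)$.

Choose

$$\eta=C'_\gamma\Big(\frac{G^2}{\mu k}+\frac{\rho^2a^2}{\mu k^{2+2\gamma}}\Big),$$

with $C'_\gamma$ so large that $C_\gamma\mathcal K(\eta)\le k/4$. For $k\ge4$, the total is then at most $k$. ∎

### F. Proof of Theorem 7

We use a chain and a resisting oracle, in the manner of Nemirovski and Yudin (1983) and Woodworth and Srebro (2016).

**The instance.** Let $d=4k+3$. For each $i\le d$, the span of the $i$-th and $(d+i)$-th right singular vectors of $A$ contains a unit vector whose image has norm $s$. These $d$ vectors are orthonormal and have orthogonal images. On their span $\mathcal E$ we therefore have $\|Ax\|=s\|x\|$.

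Let $a_0=r/\sqrt N$. For orthonormal vectors $u_1,\dots,u_N\in\mathcal E$, define

$$\begin{aligned}\mathcal X&=\{x\in\mathcal E:\ \|x\|\le r,\ \langle u_i-u_{i+1},x\rangle=0\text{ for odd }i<N\},\\ \mathcal X'&=\{x\in\mathcal E:\ \|x\|\le r,\ \langle u_1,x\rangle=a_0,\ \langle u_i-u_{i+1},x\rangle=0\text{ for even }i<N\},\end{aligned}$$

and let $\mathcal Y=A\mathcal X'$. The only feasible point has $x^*=a_0\sum_iu_i$, and $\|x^*\|=r$.

Take $x\in\mathcal X$ and $y=Ax'$ with $x'\in\mathcal X'$. Following the chain of equalities from $\langle u_1,x'\rangle=a_0$, we find for every $i$ that

$$|\langle u_i,x\rangle-a_0|\le\sum_{l=1}^N|\langle u_l,x-x'\rangle|\le\sqrt N\,\|x-x'\|. \tag{19}$$

Hence $f(x)-P^*\ge\mu\langle x^*,x-x^*\rangle\ge-\mu rN\|x-x'\|$. Since $\rho\|Ax-y\|=\rho s\|x-x'\|$ and $\mu rN\le\rho s$, condition (6) holds.

**The resisting oracle.** Because $A$ is a multiple of an isometry on $\mathcal E$, the $i$-th subproblem amounts to projecting a vector $q_i\in\mathcal E$ onto $\mathcal X$ or $\mathcal X'$. The vector $q_i$ is determined by the data of the subproblem. Fix $u_1$ at the start. After receiving $q_i$, choose a unit vector $u_{i+1}\in\mathcal E$ orthogonal to $u_1,\dots,u_i$ and to $q_1,\dots,q_i$.

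Then $q_i$ is orthogonal to every $u_l$ with $l>i$. So its projection onto the affine subspace in the definition of $\mathcal X$ or $\mathcal X'$ depends only on $u_1,\dots,u_{i+1}$. The ball constraint then only shrinks this projection towards $0$ or $a_0u_1$, respectively. Every answer is thus consistent with all later choices.

We may assume that the method makes exactly $2k$ calls. After it outputs $(x,y)$, choose $u_N\in\mathcal E$ orthogonal to all earlier $u_i$, to all $q_i$, and to $x$. These are $4k+2<d$ linear conditions, so this is possible. Inequality (19) with $i=N$ gives $\|x-x'\|\ge r/N$. Therefore

$$\operatorname{Err}(x,y)\ge\frac{\rho sr}N-\frac{\mu r^2}2\ge\frac{\rho sr}{2N}.\qquad∎$$
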